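# Quasi-Polynomial Hitting Sets for Locally Dependent Multilinear Polynomials, with Applications to Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soma [*Fast deterministic algorithms for matrix completion problems*, SIAM Journal on Discrete Mathematics, 28 (2014)] has given deterministic algorithms that maximize the rank of $B_0+x_1B_1+\cdots+x_nB_n$ in two cases: when $B_1,\dots,B_n$ have rank one, and when the matrix is skew-symmetric and they have rank two. These algorithms inspect the matrix. We ask when a short list of substitutions, fixed in advance, is enough.

Call a multilinear polynomial *$R$-dependent* if its $2^R$ coefficients with respect to any $R$ variables are algebraically dependent. For every fixed $R$, over every field with at least $2n^2$ elements, we construct $\exp((\log n)^{O(1)})$ points such that each nonzero $R$-dependent multilinear polynomial in $n$ variables is nonzero at one of them. The key is a sparsity theorem: if such a polynomial has degree $m$ and its monomials are at a sufficiently large polylogarithmic distance from each other, then it has at most $2^{m/2}$ monomials.

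Over sufficiently large fields, this gives quasi-polynomial hitting sets for all multilinear determinants with coefficient matrices of bounded rank, for sums of boundedly many of them, and for bounded-read branching programs with multilinear output. It also gives one list that solves all of Soma's completion problems. Determinants with a non-multilinear irreducible factor are not covered.

**Key words.** matrix completion, polynomial identity testing, hitting set, transcendence degree, VC-dimension

**AMS subject classifications.** 15A83, 68W30, 05D10

## 1. Introduction

A *max-rank completion* of a matrix $A=B_0+x_1B_1+\cdots+x_nB_n$ is a choice of scalars for the indeterminates that makes the rank as large as possible. Over a large field, a random choice succeeds with high probability [19], and it can be made without seeing $A$. The deterministic counterpart of this procedure is a *hitting set* for a class of polynomials: a set of points containing a non-root of every nonzero member of the class.

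We call $A$ a *rank-$k$ symbolic matrix* if $B_1,\dots,B_n$ have rank at most $k$. The matrix $B_0$ is arbitrary. We study three questions.

**Oblivious completion:** Is there a short explicit list that contains a completion of every rank-one symbolic matrix and of every skew-symmetric rank-two symbolic matrix? These are the matrices treated by Soma [27].

**Multilinear determinants of bounded rank:** Is there a small explicit hitting set for the multilinear polynomials that are determinants of rank-$k$ symbolic matrices, or sums of $k$ such determinants?

**Restriction-closed classes:** Does a small explicit hitting set exist for *every* class of multilinear polynomials that is closed under substitution of constants and whose members in some fixed number of variables satisfy a nontrivial equation?

### 1.1. Our Contribution

We answer all three questions positively, with lists of quasi-polynomial size.

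For a multilinear polynomial $f$ and a set $P$ of variables, write $f=\sum_{Q\subseteq P}f_Q\prod_{i\in Q}x_i$, where each $f_Q$ involves only variables outside $P$. We call $f$ *$R$-dependent* if the $2^R$ polynomials $f_Q$ are algebraically dependent whenever $|P|=R$. The relation may vary with $P$ and $f$, and its degree is unrestricted. We make no assumption about how $f$ is computed.

**Theorem 1.1.** *Fix $R\ge1$. Let $n\geq 2$, and let $\mathbf F$ be a field with at least $2n^2$ elements. One can construct, deterministically and with $\exp((\log n)^{O(1)})$ field operations, a hitting set in $\mathbf F^n$ for all $R$-dependent multilinear polynomials in $n$ variables.*

Most of the work goes into a statement of independent interest, Theorem 4.1. It bounds the number of monomials of such a polynomial when they are far apart. It is an analogue of the fact that a graph of large girth has few edges [1], but here no graph or matroid is available. Given this theorem, a translation with polylogarithmically many parameters halves the order to which the polynomial vanishes. After logarithmically many translations it no longer vanishes.

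The answers to the three questions are Theorem 6.2 and Corollary 5.3.

The results have two limitations. First, the exponent in Theorem 1.1 depends on $R$ and is very large. Second, multilinearity is essential to our proof, which uses that the Hamming distance from a fixed vertex of the cube is an affine function. We do not obtain hitting sets for all determinants of rank-$k$ symbolic matrices.

### 1.2. Related Works

Lovász [20] has related rank-one completion to matroid intersection, and skew-symmetric rank-two completion to linear matroid parity. Deterministic algorithms for arbitrary $B_0$ are due to Ivanyos, Karpinski and Saxena [14] in the first case and to Soma [27] in the second.

Quasi-polynomial hitting sets have been obtained by isolating a vertex of a well-understood polytope. This has been done by Fenner, Gurjar and Thierauf [8] for bipartite matching, by Gurjar and Thierauf [12] for rank-one symbolic matrices, and by Svensson and Tarnawski [28] for general matching. Gurjar, Oki and Raj [11] have treated the fractional relaxation of linear matroid parity. Our argument needs no description of a polytope.

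Among bounded-read models, quasi-polynomial hitting sets are known for sums of boundedly many read-once formulas [26], for read-once branching programs [15], and for multilinear read-$k$ formulas [2]. These classes, and those of [8, 12, 28], fall under Theorem 1.1, although the specialized constructions have much better exponents. Kaplan and Shpilka [17] have recently handled read-4 formulas without multilinearity, a result incomparable with ours.

Less is known for determinants. Aravind and Joglekar [4] list identity testing for read-twice determinants as open. Chatterjee, Ghosh, Gurjar and Raj [7] test the equality of two rank-one symbolic determinants whose matrices are given, and Aravind et al. [3] learn a single such determinant from a black box. We know of no published quasi-polynomial hitting set for sums of three of them, or for multilinear read-$k$ determinants.

Several of our ingredients are borrowed. The transcendence degree of coefficients is Kalorkoti's measure [16], and Hrubeš and Joglekar [13] have used related parameter counting for read-$k$ determinants. Generators built by adding independent copies appear in [26], and our exponents are those of Klivans and Spielman [18]. The link between sparsity and order of vanishing is known; see, e.g., [9]. Section 3.3 is a version of the unavoidable-traces theorem of Balogh and Bollobás [6], made polynomial by a theorem of Nguyen, Scott and Seymour [23].

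## 2. Preliminaries

This section fixes notation and collects the facts that we need.

### 2.1. Supports and Order of Vanishing

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $\ell=\lceil\log_2(n+1)\rceil$. We identify a subset $\beta\subseteq[n]$ with its 0-1 vector and put $x^\beta=\prod_{i\in\beta}x_i$. There are at most $(n+1)^t$ subsets of size at most $t$.

The *support* of a multilinear polynomial is the family of sets $\beta$ such that $x^\beta$ occurs in it. A family is *$g$-separated* if $|\beta\triangle\gamma|\ge g$ for any two distinct members. For $w\in\mathbb R^n$, the *initial form* $\operatorname{in}_wf$ is the sum of the terms of $f$ of least $w$-weight. The *order* $\operatorname{ord}_bf$ at a point $b$ is the least degree of a monomial of $f(b+x)$.

**Lemma 2.1.** *A nonzero multilinear polynomial with $N$ monomials has order at most $\log_2N$ at $\mathbf 1=(1,\dots,1)$.*

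*Proof.* The case $N=1$ is clear. Otherwise $f=f_0+x_if_1$ for some $i$, where $f_0$ and $f_1$ are nonzero and free of $x_i$. Both $f_1=\partial_if$ and $f_0=f-x_i\partial_if$ have order at least $\operatorname{ord}_{\mathbf 1}f-1$. One of them has at most $N/2$ monomials, and induction applies. ∎

### 2.2. Tame Polynomials

Let $f$ be any polynomial over $\mathbf F$ and let $P\subseteq[n]$. Regard $f$ as a polynomial in the variables $x_P=(x_i)_{i\in P}$, and let $\operatorname{td}_P(f)$ be the transcendence degree over $\mathbf F$ of its coefficients. For an integer $\kappa\ge1$, we call $f$ *$\kappa$-tame* if
$$\operatorname{td}_P(f)\le(|P|+1)^\kappa\qquad\text{for all }P\subseteq[n].$$

**Lemma 2.2.**

1. *Field extensions and translations preserve $\operatorname{td}_P$. Substituting constants for variables does not increase it.*
2. *$\operatorname{td}_P(f+h)\le\operatorname{td}_P(f)+\operatorname{td}_P(h)$.*
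3. *If $\operatorname{in}_wh_1,\dots,\operatorname{in}_wh_t$ are algebraically independent, then so are $h_1,\dots,h_t$. Moreover, $\operatorname{td}_P(\operatorname{in}_wf)\le\operatorname{td}_P(f)$.*
4. *If $h$ divides $f\ne0$, then $\operatorname{td}_P(h)\le\operatorname{td}_P(f)+1$.*

*Proof.* An algebraic relation is a solution of a linear system over $\mathbf F$, so its existence is unaffected by field extensions. Relations survive substitutions and translations outside $P$. Inside $P$, these operations replace the coefficients by linear combinations of them. Translations are invertible, so (1) follows. Statement (2) is clear.

For (3), take a relation $\Psi(h_1,\dots,h_t)=0$ and give the $j$th variable of $\Psi$ the weight of $\operatorname{in}_wh_j$. The part of $\Psi$ of least weight vanishes on the initial forms. The second assertion follows because each nonzero coefficient of $\operatorname{in}_wf$ is the initial form of the corresponding coefficient of $f$.

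For (4), let $L$ be an algebraic closure of $\mathbf F(x_i:i\notin P)$. Let $L_0\subseteq L$ be the algebraic closure of the field generated by the coefficients of $f$. Irreducible polynomials of $L_0[x_P]$ stay irreducible over $L$. Hence $h$ is an element of $L$ times a polynomial in $L_0[x_P]$. ∎

One relation on each small set already forces polynomial growth.

**Lemma 2.3.** *Every $R$-dependent multilinear polynomial $f$ is $2R$-tame.*

*Proof.* We may assume that $\mathbf F$ is algebraically closed. Write $\partial_Q=\prod_{i\in Q}\partial_i$.

Let $|S|=2R+1$, and choose $S_0\subset S$ of size $R$. Substituting zeros and ones for the variables of $S\setminus S_0$ gives $2^{R+1}$ polynomials. Their coefficients with respect to $S_0$ span the coefficients of $f$ with respect to $S$. Thus $\operatorname{td}_S(f)\le2^{R+1}(2^R-1)$. The derivatives $\partial_Qf$ with $Q\subseteq S$ therefore have transcendence degree at most
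$$2^{R+1}(2^R-1)+2R+1<2^{|S|}.\tag{2.1}$$

Now fix $P$ and put $K=\mathbf F(\partial_Qf:Q\subseteq P)$. Since $\mathbf F$ is perfect, the $K$-space $\Omega_{K/\mathbf F}$ of differentials has dimension $\operatorname{trdeg}K$. It is spanned by the elements $e_Q=d(\partial_Qf)$. Order the sets $Q\subseteq P$ by $\sum_{i\in Q}2^i$, and call $Q$ *redundant* if $e_Q$ is a linear combination of earlier elements.

For $i\in P$, the derivation $\partial_i$ preserves $K$ and acts on differentials by $\partial_i(u\,dv)=(\partial_iu)\,dv+u\,d(\partial_iv)$. It sends $e_Q$ to $e_{Q\cup\{i\}}$ if $i\notin Q$, and to zero otherwise. Applying it to a linear relation shows that supersets of redundant sets are redundant.

By (2.1), every subset of $P$ of size $2R+1$ contains a redundant set. Hence all non-redundant sets have size at most $2R$, and $\operatorname{trdeg}K\le(|P|+1)^{2R}$. The coefficients of $f$ arise from the $\partial_Qf$ by setting $x_P=0$, so they obey the same bound. ∎

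### 2.3. Set Systems

The *trace* of $\beta$ on $P$ is $\beta\cap P$. A family *shatters* $P$ if every subset of $P$ is the trace of a member. Its *VC-dimension* is the largest size of a shattered set. The VC-dimension of a graph is that of its family of neighborhoods. The *atoms* of a family are the classes of ground elements that lie in exactly the same members.

**Theorem 2.4** (Sauer [25], Assouad [5]). *A family of VC-dimension at most $v$ has at most $(t+1)^v$ traces on any $t$-element set. Any $t$ of its members have at most $(t+1)^{v^*}$ atoms, where $v^*=2^{v+1}$.*

**Theorem 2.5** (Nguyen, Scott and Seymour [23]). *For every $v$ there is $\delta>0$ such that every $N$-vertex graph of VC-dimension at most $v$ has a clique or a stable set of size at least $N^\delta$.*

**Theorem 2.6** (product Ramsey theorem [10]). *For all positive integers $a,k_1,\dots,k_a,t,u$ there is $s_0$ with the following property. If $|X_r|\ge s_0$ for all $r$ and $\binom{X_1}{k_1}\times\cdots\times\binom{X_a}{k_a}$ is colored with $u$ colors, then there are $t$-element sets $X'_r\subseteq X_r$ such that $\binom{X'_1}{k_1}\times\cdots\times\binom{X'_a}{k_a}$ is monochromatic.*

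## 3. Trails in the Support of a Tame Polynomial

In this section, we show that a ball with many monomials of a tame polynomial contains a sequence of short steps that move essentially different coordinates.

A sequence $(z_0,\dots,z_J)$ of subsets of $[n]$ is a *trail of width $b$* if there are pairwise disjoint sets $G_1,\dots,G_J$, each of size at least $b$, such that every difference $z_{i-1}\triangle z_i$ contains $G_i$ and meets at most two of $G_1,\dots,G_J$.

**Lemma 3.1.** *For every $\kappa$ there is a positive integer $C_1$ with the following property. Let $\mathcal F$ be the support of a $\kappa$-tame multilinear polynomial $f$, and suppose that $\mathcal F$ is $g$-separated. Let $J\ge2$ be an integer, $\omega\subseteq[n]$ and $c\in\mathbb R_{\ge0}^n$. Put*
$$d(\beta,\gamma)=\sum_{i\in\beta\triangle\gamma}c_i,\qquad \mathcal S=\{\beta\in\mathcal F:d(\omega,\beta)\le2\}.$$
*If $|\mathcal S|>(n+1)^{J^{C_1}}$, then $\mathcal S$ contains a trail $(z_0,\dots,z_J)$ of width $g/J^{C_1}$ with $d(z_{i-1},z_i)\le1/3$ for all $i$.*

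The proof occupies the rest of this section. Put $a=48\kappa$. In Section 3.3 we choose an integer $s$, polynomial in $J$, and then take $C_1$ so that $as\le J^{C_1}$.

By Theorem 2.4, $\mathcal S$ shatters a set $X$ of size $as$. Partition $X$ into blocks $X_1,\dots,X_a$ of size $s$, and call $X_1\times\cdots\times X_a$ the *grid*. Two grid points are *adjacent* if they differ in exactly one entry. A *line* is obtained by fixing all entries but one.

The function $\beta\mapsto d(\omega,\beta)$ is affine on $\{0,1\}^n$. By perturbing its linear part, choose $w\in\mathbb R^n$ that gives distinct weights to all subsets and satisfies $w(\beta)<w(\gamma)$ whenever $d(\omega,\beta)<d(\omega,\gamma)$. For a grid point $\mathbf i=(i_1,\dots,i_a)$, define
$$\beta(\mathbf i)=\text{the member of $\mathcal F$ of least $w$-weight with trace }\{i_1,\dots,i_a\}\text{ on }X.$$
Some member of $\mathcal S$ has this trace, so $\beta(\mathbf i)\in\mathcal S$.

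### 3.1. Close Pairs

Call adjacent points $\mathbf i,\mathbf i'$ *close* if $d(\beta(\mathbf i),\beta(\mathbf i'))\le1/6$.

**Proposition 3.2.** *There is $s_0$, depending only on $\kappa$, such that every subgrid whose sides all have size $s_0$ contains a close pair.*

*Proof.* Consider any subgrid $\prod_rX'_r$, and put $P=\bigcup_rX'_r$. Set the variables of $X\setminus P$ to zero in $f$. For each point $\mathbf i$ of the subgrid, $x^{\beta(\mathbf i)\setminus X}$ is the $w$-initial monomial of a coefficient of the resulting polynomial with respect to $P$. Monomials with linearly independent exponent vectors are algebraically independent. By Lemma 2.2,
$$\dim_{\mathbb Q}\operatorname{span}\Bigl\{\beta(\mathbf i):\mathbf i\in\prod_rX'_r\Bigr\}\le(|P|+1)^\kappa+|P|.\tag{3.1}$$

Choose $s_1$ with $s_1^{\kappa+1}>(as_1+1)^\kappa+as_1$. For $T\subseteq[a]$ of size $\kappa+1$, a *$T$-box* is a subgrid with sides of size $s_1$ in the directions of $T$ and of size one elsewhere. Using the natural order in each block, index its points by $[s_1]^T$.

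By (3.1), the vectors $\beta(\mathbf i)$ of a $T$-box satisfy a nontrivial linear relation. They are 0-1 vectors, so by Cramer's rule its coefficients can be taken to be integers bounded in terms of $\kappa$. Color the box by such a coefficient vector.

Apply Theorem 2.6 once for each $T$. If $s_0$ is large enough, we obtain a subgrid with sides of size $2s_1$ in which, for every $T$, all $T$-boxes have the same color $\lambda^T$. Let $M_r$ consist of the two middle elements of its $r$th side, and let $M=\prod_rM_r$. We claim that all mixed differences of $\beta$ in $\kappa+1$ directions vanish on the cube $M$.

Fix $T$, a position $\mathbf p\in[s_1]^T$ with $\lambda^T_{\mathbf p}\ne0$, and an element of $M_r$ for each $r\notin T$. For each $r\in T$, choose $p_r-1$ elements of the $r$th side below $M_r$ and $s_1-p_r$ elements above it. Adding either element of $M_r$ gives an $s_1$-set in which that element has position $p_r$. This produces $2^{\kappa+1}$ boxes.

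Take the alternating sum of their relations. A term at a position other than $\mathbf p$ is independent of at least one of the binary choices, so it cancels. What remains is $\lambda^T_{\mathbf p}$ times the mixed difference. This proves the claim.

For $j\in[n]$, let $\varphi_j:M\to\{0,1\}$ indicate whether $j\in\beta(\mathbf i)\triangle\omega$. By the claim, $\varphi_j$ has real degree at most $\kappa$. Write $\mathbf i^r$ for the neighbor of $\mathbf i$ in $M$ in direction $r$. For uniform $\mathbf i\in M$, the usual Fourier bound on total influence (see [24]) gives
$$\sum_{r=1}^a\mathbb E\bigl(\varphi_j(\mathbf i)-\varphi_j(\mathbf i^r)\bigr)^2=4\sum_{S\subseteq[a]}|S|\,\widehat{\varphi_j}(S)^2\le4\kappa\,\mathbb E\varphi_j.$$
Multiplying by $c_j$ and summing over $j$, we get $\sum_r\mathbb E\,d(\beta(\mathbf i),\beta(\mathbf i^r))\le8\kappa$. Some adjacent pair therefore has distance at most $8\kappa/a=1/6$. ∎

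### 3.2. Traces on a Line

**Proposition 3.3.** *The sets $\beta(\mathbf i)$ on one line have at most $3(|P|+1)^\kappa$ traces on any $P\subseteq[n]$.*

*Proof.* Let the line have direction $r$. Let $Q$ be the set of its fixed entries, and write $\beta_i$, for $i\in X_r$, for its sets. Let $h$ be the sum of the terms of $f$ with trace $Q$ on $X\setminus X_r$. This is the initial form of $f$ for the weights $-1$ on $Q$, $+1$ on $X\setminus(X_r\cup Q)$, and zero elsewhere.

From $h$, subtract the polynomial obtained by setting the variables of $X_r$ to zero. Take the initial form of the result with respect to the indicator vector of $X_r$. This leaves the terms of $h$ that contain exactly one variable of $X_r$. Next take the initial form with weight $w_j$ on each $j\notin X_r$ and weight $-w(\beta_i\setminus X_r)$ on each $i\in X_r$. We obtain
$$h^*=\sum_{i\in X_r}\alpha_ix^{\beta_i},\qquad\alpha_i\ne0.$$
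By Lemma 2.2, $\operatorname{td}_P(h^*)\le2(|P|+1)^\kappa$.

Suppose that $P$ is disjoint from $X_r$. The nonzero coefficients of $h^*$ with respect to $P$ correspond to the traces of the sets $\beta_i$. Each coefficient involves a variable of $X_r$ that occurs in no other, so they are algebraically independent. Hence there are at most $2(|P|+1)^\kappa$ traces. For general $P$, apply this to $P\setminus X_r$ and count the at most $|P|$ sets $\beta_i$ with $i\in P$ separately. ∎

In particular, the sets on a line have VC-dimension at most some $v=v(\kappa)$.

### 3.3. Extracting a Trail

Let $\delta>0$ be a constant, depending only on $\kappa$, to be specified below. Let $N_0$ be the number of adjacent pairs in a grid with $a$ sides of size $s_0$. Put
$$N=\lceil(J+1)^{1/\delta^2}\rceil,\qquad t=3(N+1)^\kappa,\qquad s=s_0+N_0t.$$
Choose $C_1$ so that $as\le J^{C_1}$ and $(t+1)^{v^*}\le J^{C_1}$ for all $J\ge2$.

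A uniform adjacent pair in a uniform subgrid of side $s_0$ is a uniform adjacent pair of the whole grid. By Proposition 3.2, it is close with probability at least $1/N_0$. Hence some point is close to at least $(s-1)/N_0\ge t$ points on one line. Let $\mathcal L\subseteq\mathcal S$ consist of the sets belonging to $t$ of these points. Any two members of $\mathcal L$ have $d$-distance at most $1/3$.

By Theorem 2.4, $\mathcal L$ has at most $J^{C_1}$ atoms. Since $\mathcal L$ is $g$-separated, any two members differ on an atom of size at least $g/J^{C_1}$. Let $\mathcal G$ be a minimal collection of atoms of at least this size that distinguishes all members of $\mathcal L$. Proposition 3.3, applied to one representative from each atom in $\mathcal G$, gives $t\le3(|\mathcal G|+1)^\kappa$. Thus $|\mathcal G|\ge N$.

By minimality, for each $G\in\mathcal G$ there are $y_G,y'_G\in\mathcal L$ that differ on $G$ and agree on all other atoms in $\mathcal G$. Order $\mathcal G$ linearly, and define two graphs on it. Atoms $G<G'$ are joined in the first graph if $G'\subseteq y_G$, and in the second if $G\subseteq y_{G'}$.

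In either graph, the trace of the neighborhood of $G$ on a set $U$ of vertices is determined by three data:

- the position of $G$ relative to $U$;
- the atoms in $U$ that are contained in $y_G$;
- the sets $y_{G'}$, with $G'\in U$, that contain $G$.

There are thus at most $(2|U|+1)\cdot3(|U|+1)^\kappa\cdot(|U|+1)^{v^*}$ traces. Both graphs therefore have VC-dimension bounded in terms of $\kappa$ alone. We let $\delta$ be the constant of Theorem 2.5 for this bound.

Apply Theorem 2.5 to the first graph, and then to the subgraph of the second graph induced on the resulting set. We obtain atoms $G_0<\cdots<G_J$ and values $\sigma,\tau\in\{0,1\}$ such that $y_{G_i}$ and $y'_{G_i}$ take the value $\sigma$ on $G_j$ for $j>i$, and the value $\tau$ for $j<i$.

Let $z_i$ be the one of $y_{G_i},y'_{G_i}$ that takes the value $1-\sigma$ on $G_i$. Among $G_0,\dots,G_J$, the sets $z_{i-1}$ and $z_i$ differ exactly on $G_i$ if $\tau\ne\sigma$, and exactly on $G_{i-1}$ and $G_i$ if $\tau=\sigma$. Hence $(z_0,\dots,z_J)$ is the required trail. This proves Lemma 3.1. ∎

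## 4. A Sparsity Theorem

In this section, we bound the size of a separated support.

**Theorem 4.1.** *For every $\kappa$ there is an integer $C$ with the following property. Let $f$ be a nonzero $\kappa$-tame multilinear polynomial of degree $m$ in $n$ variables, over any field. If its support $\mathcal F$ is $\ell^C$-separated, then $|\mathcal F|\le2^{m/2}$.*

The plan is as follows. We sample a random set $Y$ of coordinates and show that most members of $\mathcal F$ are nearly determined by their traces on $Y$. A member that is not nearly determined has many neighbors that agree with it on $Y$, so Lemma 3.1 yields a trail with shorter steps. Apart from a very unlikely event, some member of the trail again has many neighbors, now at the shorter distance. The descent cannot go on forever, so the unlikely event must occur nearby.

We use the parameters
$$J=8\ell^2,\qquad q=\ell J^{C_1},\qquad p_0=\frac1{16\ell},\qquad b=\frac{33q}{p_0},\qquad C=12+10C_1.$$
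Since $\ell\ge2$, we have $bJ^{C_1}=528\,\ell^2J^{2C_1}\le\ell^C$. The trails given by Lemma 3.1 therefore have width $b$.

### 4.1. Descent to an Exceptional Member

Fix $Y\subseteq[n]$. Put $d_Y(\beta,\gamma)=|(\beta\triangle\gamma)\cap Y|$, and put $\rho_j=n/3^j$ for $0\le j\le\ell$.

- A member $\omega\in\mathcal F$ is *$j$-rich* if more than $2^q$ members $\beta\in\mathcal F$ satisfy $|\omega\triangle\beta|\le\rho_j$ and $d_Y(\omega,\beta)\le3q$.
- A *$j$-trail* is a trail $(z_0,\dots,z_J)$ in $\mathcal F$ of width $b$ such that $|z_{i-1}\triangle z_i|\le\rho_j$ and $d_Y(z_{i-1},z_i)\le q$ for all $i$.
- A member is *$j$-exceptional* if it is the first member of a $j$-trail with no $j$-rich member. It is *exceptional* if it is $j$-exceptional for some $j\in[\ell]$.

**Lemma 4.2.** *For every $0$-rich member $\omega$ there is an exceptional member $\beta$ with $d_Y(\omega,\beta)\le6q\ell$.*

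*Proof.* Suppose that $\omega$ is $j$-rich. Apply Lemma 3.1 with $c_i=1/\rho_j+1/(3q)$ for $i\in Y$ and $c_i=1/\rho_j$ otherwise. Then
$$d(\beta,\gamma)=\frac{|\beta\triangle\gamma|}{\rho_j}+\frac{d_Y(\beta,\gamma)}{3q},$$
and richness gives $|\mathcal S|>2^q\ge(n+1)^{J^{C_1}}$. The resulting trail is a $(j+1)$-trail, and all its members are within $d_Y$-distance $6q$ of $\omega$.

Either its first member is exceptional, or one of its members is $(j+1)$-rich. In the second case we repeat the argument from that member. No member is $\ell$-rich, because $\rho_\ell<1$. Starting from $j=0$, we thus reach an exceptional member within $\ell$ steps. ∎

### 4.2. Exceptional Members Are Rare

From now on, $Y$ contains each coordinate independently with probability $p$, where $p_0\le p<1$.

**Lemma 4.3.** *For fixed $\beta\in\mathcal F$ and $j\in[\ell]$, the probability that $\beta$ is $j$-exceptional is at most $2^{-qJ}$.*

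*Proof.* Let $\mathcal E$ be this event. For each $Y\in\mathcal E$, fix a witnessing trail $(z_0,\dots,z_J)$ and its sets $G_1,\dots,G_J$. Since $G_i\subseteq z_{i-1}\triangle z_i$, we have $|G_i\setminus Y|\ge b-q$. Choose $q$-element sets $A_i\subseteq G_i\setminus Y$, and put
$$Y'=Y\cup A_1\cup\cdots\cup A_J.$$
There are at least $\binom{b-q}{q}^J\ge((b-q)/q)^{qJ}$ choices. For each of them, the outcome $Y'$ is at least $p^{qJ}$ times as likely as $Y$.

We bound the number of tuples $(Y,A_1,\dots,A_J)$ that produce a given $Y'$. Each step of the trail meets at most two of the sets $G_i$, so $d_{Y'}(z_{i-1},z_i)\le3q$. Since $Y'\supseteq Y$, no $z_i$ is $j$-rich with respect to $Y'$. Hence, given $Y'$ and $z_{i-1}$, there are at most $2^q$ possibilities for $z_i$. Given also $z_i$, there are at most $2^{3q}$ possibilities for $A_i\subseteq Y'\cap(z_{i-1}\triangle z_i)$. The start $z_0=\beta$ is fixed, and $Y=Y'\setminus\bigcup_iA_i$. So at most $2^{4qJ}$ tuples produce $Y'$.

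Summing the probability of $Y'$ over all tuples, we obtain
$$\Pr[\mathcal E]\left(\frac{p(b-q)}q\right)^{qJ}\le2^{4qJ}.$$
Finally, $p(b-q)/q\ge33-p_0\ge2^5$. ∎

### 4.3. Counting the Monomials

*Proof of Theorem 4.1.* Partition $\mathcal F$ into classes according to the trace on $Y$. Call a class *large* if it has more than $2^q$ members. Let $\nu(Y)$ be the number of large classes, and let $\mu(Y)$ be the total number of their members.

Every member of a large class is $0$-rich. By Lemma 4.2, its trace differs in at most $6q\ell$ places from the trace of an exceptional member. Each exceptional member thus accounts for at most $(n+1)^{6q\ell}\le2^{6q\ell^2}$ large classes. By Lemma 4.3,
$$\mathbb E\,\nu(Y)\le2^{6q\ell^2}\,\ell\,2^{-qJ}|\mathcal F|=\ell\,2^{-2q\ell^2}|\mathcal F|.\tag{4.1}$$

Let $\Phi(p)=\mathbb E\,\mu(Y)$. Adding one coordinate to $Y$ splits each class into at most two, so $\mu(Y)-\mu(Y\cup\{i\})\le2^{q+1}\nu(Y)$. Differentiating the expectation (the Margulis–Russo formula) gives
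$$-\Phi'(p)=\frac1{1-p}\sum_{i=1}^n\mathbb E\bigl[\mu(Y)-\mu(Y\cup\{i\})\bigr]\le\frac{2^{q+1}n}{1-p}\,\mathbb E\,\nu(Y).$$

At $p_1=1-1/(4n)$, we have $Y=[n]$ with probability at least $3/4$. Hence $\Phi(p_1)\le|\mathcal F|/4$. Integrating from $p_0$ to $p_1$ and using (4.1), we get
$$\Phi(p_0)\le\Bigl(\frac14+8n^2\ell\,2^{q-2q\ell^2}\Bigr)|\mathcal F|\le\frac{|\mathcal F|}2.$$
The last inequality holds because $q\ge\ell\ge2$ implies $5+3\ell+q\le2q\ell^2$.

Now take $p=p_0$. Every member has size at most $m$. By Markov's inequality, its trace has more than $4p_0m=m/(4\ell)$ elements with probability at most $1/4$. Hence, for some $Y$, at least $|\mathcal F|/4$ members lie outside the large classes and have traces of size at most $m/(4\ell)$. There are at most $(n+1)^{m/(4\ell)}\le2^{m/4}$ such traces. Therefore
$$|\mathcal F|\le2^{q+2+m/4}.$$
If $|\mathcal F|\ge2$, separation gives $2m\ge\ell^C\ge528q\ell$, so $q+2\le m/4$ and the theorem follows. If $|\mathcal F|=1$, there is nothing to prove. ∎

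## 5. Construction of the Hitting Set

In this section, we derive Theorem 1.1. Fix $R$, let $C$ be the constant of Theorem 4.1 for $\kappa=2R$, and put $g=\ell^C$.

Let $\pi$ be the least prime greater than $n$, so that $\pi\le2n$. For $i\in[n]$, define the integer vector $e_i=(e_{ij})_{0\le j<g}$ by $e_{ij}=i^j\bmod\pi$. By the Vandermonde determinant, any $g$ or fewer of these vectors are linearly independent modulo $\pi$. For indeterminates $z=(z_0,\dots,z_{g-1})$, put
$$\Gamma(z)=(z^{e_1},\dots,z^{e_n}),\qquad\text{where } z^{e_i}=\prod_jz_j^{e_{ij}}.$$

**Lemma 5.1.** *Let $f$ be a nonzero $R$-dependent multilinear polynomial over a field $\mathbf K$, and let $\xi\in\mathbf K^n$. Then, over $\mathbf K(z)$,*
$$\operatorname{ord}_{\xi+\Gamma(z)}f\le\tfrac12\operatorname{ord}_\xi f.$$

*Proof.* Put $h(x)=f(\xi+x)$ and $m=\operatorname{ord}_\xi f$. Write $h=\sum_uh_u$, where $h_u$ collects the terms $x^\beta$ with $\sum_{i\in\beta}e_i=u$. Then
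$$h(z^{e_1}y_1,\dots,z^{e_n}y_n)=\sum_uz^uh_u(y).$$
Scaling variables by nonzero elements preserves orders, and the monomials $z^u$ are linearly independent over $\mathbf K$. Thus the order of $h$ at $\Gamma(z)$ is the minimum of $\operatorname{ord}_{\mathbf 1}h_u$ over the nonzero parts $h_u$.

Take the lexicographically least $u$ with $h_u\ne0$. Since $e_{i0}=1$ for all $i$, the polynomial $h_u$ has degree $m$. It arises from $h$ by repeatedly taking initial forms, so it is $2R$-tame by Lemmas 2.2 and 2.3. Two of its monomials $x^\beta\neq x^\gamma$ give a relation with coefficients $\pm1$ among $|\beta\triangle\gamma|$ of the vectors $e_i$. Its support is therefore $g$-separated.

By Theorem 4.1, $h_u$ has at most $2^{m/2}$ monomials. Lemma 2.1 now gives $\operatorname{ord}_{\mathbf 1}h_u\le m/2$. ∎

Algorithm 1 adds $\ell$ independent copies of $\Gamma$.

---

**Algorithm 1** Constructing a hitting set for total degree at most $D$

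> Choose $\Sigma\subseteq\mathbf F$ with $|\Sigma|=2nD$, and set $H:=\emptyset$.
>
> **for** each $(z^{(1)},\dots,z^{(\ell)})\in(\Sigma^g)^\ell$ **do**
>
> &emsp; Add $\Gamma(z^{(1)})+\cdots+\Gamma(z^{(\ell)})$ to $H$.
>
> **end for**
>
> **return** $H$

---

**Theorem 5.2.** *Let $D\ge1$ and $|\mathbf F|\ge2nD$. Algorithm 1 returns at most $(2nD)^{\ell^{C+1}}$ points. They form a hitting set for all products of $R$-dependent multilinear polynomials that have total degree at most $D$.*

*Proof.* Let $f\neq0$ be such a product. Each factor has order at most $n<2^\ell$ at the origin. Apply Lemma 5.1 to it $\ell$ times, extending the field by new indeterminates each time. Its order at $\Gamma(z^{(1)})+\cdots+\Gamma(z^{(\ell)})$ is then less than one, so it does not vanish there.

Hence $f(\Gamma(z^{(1)})+\cdots+\Gamma(z^{(\ell)}))$ is a nonzero polynomial in $g\ell$ variables. Its degree in each variable is at most $D(\pi-1)<|\Sigma|$. It is therefore nonzero at some point of $\Sigma^{g\ell}$. ∎

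Taking $D=n$ proves Theorem 1.1. It also answers the third question of the introduction.

**Corollary 5.3.** *Let $\mathcal C$ be a class of multilinear polynomials over an infinite field, closed under renaming variables and substituting constants. Then at least one of the following holds.*

1. *For every $R$, the members of $\mathcal C$ in $x_1,\dots,x_R$ are Zariski dense among the multilinear polynomials in these variables.*
2. *The $n$-variate members of $\mathcal C$ have explicit hitting sets of size $\exp((\log n)^{O(1)})$.*

*Proof.* If (1) fails for $R$, some nonzero polynomial $\Psi$ vanishes on the coefficient vectors of all $R$-variate members. Let $f\in\mathcal C$ and $|P|=R$. Then $\Psi((f_Q)_{Q\subseteq P})$ vanishes under every substitution for the variables outside $P$, so it is the zero polynomial. Thus $f$ is $R$-dependent, and Theorem 1.1 applies. ∎

## 6. Applications to Matrix Completion and Identity Testing

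In this section, we verify the hypothesis of Theorem 5.2 for determinants.

**Lemma 6.1.** *If $h$ divides a nonzero minor of a rank-$k$ symbolic matrix, then $\operatorname{td}_P(h)\le k^2|P|^2+2$.*

*Proof.* Let $A$ be the square submatrix of the minor. After extending the field and translating, we may assume that $A_0=A|_{x_P=0}$ is nonsingular. Write $\sum_{i\in P}x_iB_i=U\Delta V^\top$, where $U$ and $V$ are constant, and $\Delta$ is diagonal of order $k|P|$ with each $x_i$ repeated $k$ times. Then
$$\det A=\det A_0\cdot\det\bigl(I+V^\top A_0^{-1}U\Delta\bigr).$$
The coefficients of $\det A$ lie in the field generated by $\det A_0$ and the $k^2|P|^2$ entries of $V^\top A_0^{-1}U$. Lemma 2.2(4) finishes the proof. ∎

Below, $\operatorname{rank}A$ is the rank over $\mathbf F(x_1,\dots,x_n)$, and skew-symmetric matrices have zero diagonal.

**Theorem 6.2.** *Fix $k\ge2$, and let $|\mathbf F|\ge2kn^2$. One can construct, deterministically and with $\exp((\log n)^{O(1)})$ field operations, a set $H\subseteq\mathbf F^n$ with the following properties, for matrices of every size.*

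1. *Let $A$ be a rank-$k$ symbolic matrix that has a nonzero minor of order $\operatorname{rank}A$ whose irreducible factors are multilinear. Then $\operatorname{rank}A(\xi)=\operatorname{rank}A$ for some $\xi\in H$.*
2. *The conclusion of* (1) *holds for every rank-one symbolic matrix and every skew-symmetric rank-two symbolic matrix, including every mixed skew-symmetric matrix.*
3. *Let $f\ne0$ be multilinear and a linear combination of at most $k$ polynomials, each dividing a nonzero minor of some rank-$k$ symbolic matrix. Then $f(\xi)\ne0$ for some $\xi\in H$.*

*Proof.* Choose $R$ with $k(k^2R^2+2)<2^R$, and run Algorithm 1 with $D=kn$.

A minor of a rank-$k$ symbolic matrix has degree at most $k$ in each variable, hence total degree at most $D$. By Lemma 6.1, its multilinear factors are $R$-dependent. Theorem 5.2 gives (1).

The minors of a rank-one symbolic matrix are multilinear. A skew-symmetric matrix has a nonsingular principal submatrix of order equal to its rank, and its determinant is the square of its Pfaffian. In the rank-two case this square has degree at most two in each variable, so the Pfaffian is multilinear. This gives (2).

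The polynomial in (3) is $R$-dependent by Lemmas 6.1 and 2.2(2), so Theorem 5.2 applies again. ∎

An *algebraic branching program* is an acyclic digraph whose edges are labeled by constants and variables. It computes the sum, over all paths from a source to a sink, of the product of the labels on the path.

**Corollary 6.3.** *The set $H$ is a hitting set for the multilinear polynomials computed by algebraic branching programs in which each variable labels at most $k$ edges. The size and width are unrestricted, and only the output has to be multilinear.*

*Proof.* Let $M$ be the labeled adjacency matrix. Then $I-M$ is a rank-$k$ symbolic matrix with determinant one. The output is an entry of $(I-M)^{-1}$, and hence a minor of $I-M$ up to sign. Apply Theorem 6.2(3). ∎

The points of $H$ can be tried simultaneously, which yields parallel algorithms.

**Corollary 6.4.** *For fixed $k\ge2$, the following problems have uniform circuits of quasi-polynomial size and polylogarithmic depth.*

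1. *Compute the rank of a symbolic matrix over $\mathbb Q$ that satisfies the hypothesis of Theorem 6.2(1).*
2. *Given a graph with some edges colored red and an integer $r$, decide whether it has a perfect matching whose number of red edges is congruent to $r$ modulo $k$.*

*Proof.* Take $\Sigma=\{1,\dots,2kn^2\}$, so that the points of $H$ are integer vectors of polynomial bit length. For (1), compute the ranks at all points in parallel [22] and take the maximum.

For (2), form the Tutte matrix with one variable per edge, and multiply the variable of each red edge by a new indeterminate $t$. Write its Pfaffian as $F(x,t)=\sum_jt^jF_j(x)$. The required matching exists exactly when
$$\sum_{j\equiv r\ (\mathrm{mod}\ k)}F_j(x)=\frac1k\sum_{\zeta^k=1}\zeta^{-r}F(x,\zeta)$$
is nonzero. Theorem 6.2(3), over $\mathbb C$, applies to this polynomial. Its values on $H$ can be found by parallel computation of integer Pfaffians [21], followed by interpolation in $t$. ∎

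## References

[1] N. Alon, S. Hoory, and N. Linial, *The Moore bound for irregular graphs*, Graphs and Combinatorics, 18 (2002).

[2] M. Anderson, D. van Melkebeek, and I. Volkovich, *Deterministic polynomial identity tests for multilinear bounded-read formulae*, Computational Complexity, 24 (2015).

[3] A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and C. Saha, *Learning read-once determinants and the principal minor assignment problem*, arXiv:2603.04255, 2026.

[4] N. R. Aravind and P. S. Joglekar, *On the expressive power of read-once determinants*, arXiv:1508.06511, 2015.

[5] P. Assouad, *Densité et dimension*, Annales de l'Institut Fourier, 33 (1983).

[6] J. Balogh and B. Bollobás, *Unavoidable traces of set systems*, Combinatorica, 25 (2005).

[7] A. Chatterjee, S. Ghosh, R. Gurjar, and R. Raj, *Characterizing and testing principal minor equivalence of matrices*, arXiv:2410.01961, 2024.

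[8] S. Fenner, R. Gurjar, and T. Thierauf, *Bipartite perfect matching is in quasi-NC*, in Proceedings of STOC, 2016.

[9] M. A. Forbes, *Deterministic divisibility testing via shifted partial derivatives*, in Proceedings of FOCS, 2015.

[10] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed., Wiley, 1990.

[11] R. Gurjar, T. Oki, and R. Raj, *Fractional linear matroid matching is in quasi-NC*, in Proceedings of ESA, 2024.

[12] R. Gurjar and T. Thierauf, *Linear matroid intersection is in quasi-NC*, in Proceedings of STOC, 2017.

[13] P. Hrubeš and P. S. Joglekar, *On read-k projections of the determinant*, in Proceedings of STACS, 2025.

[14] G. Ivanyos, M. Karpinski, and N. Saxena, *Deterministic polynomial time algorithms for matrix completion problems*, SIAM Journal on Computing, 39 (2010).

[15] M. Jansen, Y. Qiao, and J. Sarma, *Deterministic identity testing of read-once algebraic branching programs*, arXiv:0912.2565, 2009.

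[16] K. A. Kalorkoti, *A lower bound for the formula size of rational functions*, SIAM Journal on Computing, 14 (1985).

[17] N. Kaplan and A. Shpilka, *Polynomial identity testing for read-4 arithmetic formulas*, in Proceedings of CCC, 2026.

[18] A. R. Klivans and D. Spielman, *Randomness efficient identity testing of multivariate polynomials*, in Proceedings of STOC, 2001.

[19] L. Lovász, *On determinants, matchings and random algorithms*, in Fundamentals of Computation Theory, 1979.

[20] L. Lovász, *Singular spaces of matrices and their application in combinatorics*, Bulletin of the Brazilian Mathematical Society, 20 (1989).

[21] M. Mahajan, P. R. Subramanya, and V. Vinay, *The combinatorial approach yields an NC algorithm for computing Pfaffians*, Discrete Applied Mathematics, 143 (2004).

[22] K. Mulmuley, *A fast parallel algorithm to compute the rank of a matrix over an arbitrary field*, Combinatorica, 7 (1987).

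[23] T. Nguyen, A. Scott, and P. Seymour, *Induced subgraph density. VI. Bounded VC-dimension*, Advances in Mathematics (2025); arXiv:2312.15572.

[24] N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Computational Complexity, 4 (1994).

[25] N. Sauer, *On the density of families of sets*, Journal of Combinatorial Theory, Series A, 13 (1972).

[26] A. Shpilka and I. Volkovich, *Read-once polynomial identity testing*, Computational Complexity, 24 (2015).

[27] T. Soma, *Fast deterministic algorithms for matrix completion problems*, SIAM Journal on Discrete Mathematics, 28 (2014).

[28] O. Svensson and J. Tarnawski, *The matching problem in general graphs is in quasi-NC*, in Proceedings of FOCS, 2017.
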